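# The Smallest Homogeneous Cone Representation of the Doubly Nonnegative Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly nonnegative cone (DNN cone) consists of the $n\times n$ symmetric matrices that are positive semidefinite and entrywise nonnegative. Its usual symmetric cone representation has dimension $n^2$ and adds $n(n-1)/2$ equations. The cost of this representation led Matsukawa and Yoshise to work on the DNN cone directly. We ask whether a cheaper exact representation exists, allowing any projection of a linear section of any homogeneous cone. We show that a homogeneous cone can be used if and only if it contains the usual one as a section. Hence the smallest dimension is exactly $n^2$. For $n\ge3$, the representation attaining it is unique up to isomorphism. We also show that every representation of dimension $O(n^2)$ needs $\Omega(n^2)$ equations, and that every representation of polynomial dimension needs $\Omega(n^2/\log n)$. The lower bounds hold for all cones between the completely positive cone and the DNN cone.

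## 1 Introduction

We are concerned with the optimization problem

$$
\begin{array}{ll}
\text{Minimize} & \langle c,X\rangle\\
\text{subject to} & AX=b,\quad X\in\mathcal D^n,
\end{array}\tag{1}
$$

where $n\ge2$ and $\mathcal D^n$ is the DNN cone. We write $\mathcal S^n$ for the space of symmetric matrices and $\mathcal S^n_+$ for the semidefinite cone, and put

$$d:=n(n+1)/2,\qquad m:=n(n-1)/2 .$$

A closed, pointed, full-dimensional convex cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual. To pass (1) to a solver for symmetric cones, one writes

$$\mathcal D^n=\{X\mid (X,y)\in\mathcal S^n_+\times\mathbb R^m_+,\ y_{ij}=X_{ij}\ (i<j)\}.\tag{2}$$

This is the representation in [12] with its redundant slack variables removed. It uses a cone of dimension $d+m=n^2$ and $m$ additional equations.

The experiments in [17] showed this approach to be very expensive for quadratic assignment problems of moderate size. For that reason Matsukawa and Yoshise [12] designed a primal barrier algorithm that works on $\mathcal D^n$ itself. Their motivation rests on the cost of one particular representation, which raises the following question:

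*Is (2) merely a poor choice, or is its cost unavoidable?*

We have not found this question in the literature. Following [7, 15], a *representation* of a cone $C$ over a cone $K$ is an identity

$$C=\pi(K\cap L),\tag{3}$$

where $L$ is a linear subspace and $\pi$ is a linear map. Its *dimension* is $p:=\dim K$, and its *number of equations* is $q:=\operatorname{codim}L$. We allow $K$ to be any homogeneous cone. Such cones have explicit primal and dual barriers and can be much smaller than a semidefinite cone containing them [16].

We also allow $C$ to be any cone with

$$\mathcal C^n\subseteq C\subseteq\mathcal D^n,\tag{4}$$

where $\mathcal C^n$ is the completely positive cone, generated by the matrices $vv^T$ with $v\ge0$. Thus $C$ may be any relaxation of $\mathcal C^n$ that is at least as tight as the DNN relaxation.

The closest known obstructions to representations are as follows.

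(i) Chains of faces of $C$ give chains of faces of $K$ (Lemma 5.4 of [4]). The cones $\mathcal D^n$ and $\mathcal C^n$ have chains of $d+1$ faces [11, 14]. Hence $K$ must have rank at least $d$.

(ii) Fawzi [3] showed that $\mathcal S^3_+$ has no second-order cone representation. Averkov [1] and Saunderson [15] extended this by means of Ramsey's theorem. Saunderson's theorem implies that some irreducible factor of $K$ has rank at least $n$.

(iii) Fawzi and Safey El Din [5] bounded the size of a semidefinite representation from below in terms of the degree of the boundary of the polar.

For symmetric $K$, one can combine (i) and (ii) to get $p\ge n^2$, because an irreducible symmetric cone of rank $n$ has dimension at least $d$. An irreducible homogeneous cone of rank $n$ may have dimension only $2n-1$, so in general the same reasoning gives only $p\ge d+n-1$. These results do not address uniqueness, and they give no bound on $q$.

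We prove the following for every $C$ satisfying (4) and every representation (3) over a homogeneous cone $K$.

(a) The cone $K$ has a linear section isomorphic to $\mathcal S^n_+\times\mathbb R^m_+$. Conversely, $\mathcal D^n$ has a representation over every such $K$. In particular, $p\ge n^2$ (Theorem 3.6).

(b) If $n\ge3$ and $p=n^2$, then $C=\mathcal D^n$ and the representation is (2) up to isomorphism (Theorem 4.3). So every strictly tighter relaxation needs a strictly larger cone.

(c) With $\kappa:=\lfloor n^2/4\rfloor$, we have (Theorem 5.3)
$$q\ \ge\ \frac{\kappa}{2\log_2(6p/\kappa)}-\frac n2-1 .$$

The main step towards (a) strengthens (ii) for homogeneous cones. The largest rank of an irreducible factor is replaced by the height of the partial order attached to $K$, and the resulting condition characterizes the homogeneous cones over which $\mathcal S^n_+$ can be represented.

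Section 2 collects the facts on homogeneous cones that we need. Sections 3, 4 and 5 prove (a), (b) and (c), respectively. Section 6 contains concluding remarks.

## 2 Basic properties of homogeneous cones

We use Ishi's matrix realization. Let $\nu_1,\dots,\nu_r$ be positive integers. Let $V_{lk}\subseteq\mathbb R^{\nu_l\times\nu_k}$ $(1\le k<l\le r)$ be subspaces such that

- (V1) $A\in V_{lk}$ and $B\in V_{kj}$ imply $AB\in V_{lj}$ $(j<k<l)$,
- (V2) $A\in V_{lj}$ and $B\in V_{kj}$ imply $AB^T\in V_{lk}$ $(j<k<l)$,
- (V3) $A\in V_{lk}$ implies $AA^T\in\mathbb R I$ $(k<l)$.

Put $V_{kk}:=\mathbb RI_{\nu_k}$. Let $\mathcal Z$ be the space of symmetric block matrices whose $(l,k)$ block lies in $V_{lk}$ for all $k\le l$. Let $\mathcal T$ be the space of block lower triangular matrices with the same property. Define

$$K:=\{x\in\mathcal Z\mid x\succeq0\}.\tag{5}$$

Then $\dim\mathcal T=\dim\mathcal Z=\dim K$. By (V2) and (V3), $TT^T\in K$ for every $T\in\mathcal T$.

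**Theorem 2.1** ([10]; see Section 3.2 of [9]). *Every cone (5) is homogeneous, and every homogeneous cone is linearly isomorphic to such a cone. The elements $T\in\mathcal T$ with positive diagonal form a group, which acts on $K$ by the automorphisms $x\mapsto TxT^T$.*

From now on $K$ has the form (5). The number $r$ is its *rank*.

Write $k\prec l$ if $k<l$ and $V_{lk}\ne\{0\}$, and $k\preceq l$ if $k\prec l$ or $k=l$. By (V3), a nonzero element of $V_{lk}$ has full row rank, so (V1) shows that $\prec$ is transitive. The *height* $h$ of $K$ is the largest number of elements in a chain $k_1\prec\dots\prec k_h$.

For a nonempty $J\subseteq\{1,\dots,r\}$, the spaces $V_{lk}$ with $k,l\in J$ again satisfy (V1)–(V3). They define a cone $K_J$, which contains the principal submatrix $x_J$ of each $x\in K$.

For $x\in K$, define the *pivot set*

$$\operatorname{piv}(x):=\{k\mid \operatorname{range}x\text{ contains a vector whose first nonzero block is the }k\text{th}\}.$$

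The automorphisms in Theorem 2.1 preserve pivot sets, since $T$ is triangular and invertible. The next lemma is the Cholesky factorization on a homogeneous cone (cf. [6, 16]), in the form that we need.

**Lemma 2.2.** *Let $x,x'\in K$.*

(i) *We have $x=TDT^T$, where $T\in\mathcal T$ has unit diagonal and $D\in K$ is diagonal. Moreover, $\operatorname{piv}(x)=\{k\mid D_{kk}\ne0\}$. In particular, $K=\{TT^T\mid T\in\mathcal T\}$.*

(ii) *If $\operatorname{range}x\subseteq\operatorname{range}x'$, then $\operatorname{piv}(x)\subseteq\operatorname{piv}(x')$. If these pivot sets are equal, then so are the ranges.*

(iii) *If the $l$th block row of $x$ is nonzero, then $k\preceq l$ for some $k\in\operatorname{piv}(x)$.*

*Proof.* (i): We use induction on $r$. If $x_{11}=0$, the first block row and column of $x$ vanish, and we take $D_{11}=0$ and $T_{l1}=0$ for $l>1$. If $x_{11}=\xi I$ with $\xi>0$, we take $D_{11}=\xi I$ and $T_{l1}=x_{l1}/\xi$. The Schur complement has blocks $x_{lk}-x_{l1}x_{k1}^T/\xi$, so it lies in $K_{\{2,\dots,r\}}$ by (V2) and (V3). This gives the factorization, and $\operatorname{piv}(x)=\operatorname{piv}(D)$.

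(ii): The inclusion follows from the definition. By (i), $\operatorname{rank}x=\sum_{k\in\operatorname{piv}(x)}\nu_k$, which gives the second assertion.

(iii): Some block $T_{lk}D_{kk}$ must be nonzero. Then $k\in\operatorname{piv}(x)$ and $k\preceq l$. $\square$

**Lemma 2.3.** *Suppose that (3) holds, and let $x,x'\in K\cap L$. Then $\operatorname{piv}(x)\subseteq\operatorname{piv}(x+x')$. If equality holds, then $t\pi(x)-\pi(x')\in C$ for some $t>0$.*

*Proof.* We have $\operatorname{range}(x+x')=\operatorname{range}x+\operatorname{range}x'$, so the inclusion follows from (ii) of Lemma 2.2. In the case of equality, the same lemma gives $\operatorname{range}x'\subseteq\operatorname{range}x$. Hence $tx-x'\in K\cap L$ for large $t$. $\square$

## 3 Homogeneous cones that represent the DNN cone

We derive one condition on the height of $K$ and one on its rank, and then show that together they are sufficient. The first lemma says that a pivot created by a sum always lies above a pivot created by one of the summands.

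**Lemma 3.1.** *Let $w,x,x'\in K$ and $l\in\operatorname{piv}(w+x+x')\setminus\operatorname{piv}(w)$. Then $k\preceq l$ for some*
$$k\in\bigl(\operatorname{piv}(w+x)\cup\operatorname{piv}(w+x')\bigr)\setminus\operatorname{piv}(w).$$

*Proof.* By Theorem 2.1 and (i) of Lemma 2.2, we may assume that $w$ is diagonal. Let $J$ be the complement of $\operatorname{piv}(w)$. The range of $w$ is the coordinate subspace of the blocks outside $J$.

For any $z\in K$, the projection of $\operatorname{range}z$ onto the blocks in $J$ is $\operatorname{range}z_J$. Thus $\operatorname{range}(w+z)=\operatorname{range}w\oplus\operatorname{range}z_J$, and

$$\operatorname{piv}(w+z)\setminus\operatorname{piv}(w)=\operatorname{piv}(z_J).\tag{6}$$

Taking $z=x+x'$ gives $l\in\operatorname{piv}(x_J+x'_J)$. So the $l$th block row of $x_J$ or of $x'_J$ is nonzero. Apply (iii) of Lemma 2.2 in $K_J$, and then (6) with $z=x$ or $z=x'$. $\square$

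The use of Ramsey's theorem in the next proof is taken from [1, 15]. What is new is Lemma 3.1, which turns the resulting pivot sets into a chain.

**Theorem 3.2.** *Let $C\subseteq\mathcal S^n_+$ contain infinitely many matrices $v_1v_1^T,v_2v_2^T,\dots$, where any $n$ of the vectors $v_i$ are linearly independent. If $C$ has a representation over $K$, then $h\ge n$.*

*Proof.* Choose $x_i\in K\cap L$ with $\pi(x_i)=v_iv_i^T$. Color each finite set $S$ of indices by $\operatorname{piv}(\sum_{i\in S}x_i)$. There are finitely many colors. We apply the infinite Ramsey theorem successively to the sets of size $1,\dots,n$. After passing to a subsequence, all sets of size $s\le n$ have the same color $I_s$. Put $I_0:=\emptyset$.

For $1\le s\le n$, the matrix $t\sum_{i<s}v_iv_i^T-v_sv_s^T$ is not positive semidefinite for any $t$, since $v_s$ is not in the span of $v_1,\dots,v_{s-1}$. Hence Lemma 2.3 gives

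$$I_0\subsetneq I_1\subsetneq\dots\subsetneq I_n .$$

Let $2\le s\le n$ and $l\in I_s\setminus I_{s-1}$. Apply Lemma 3.1 with $w=x_1+\dots+x_{s-2}$, $x=x_{s-1}$ and $x'=x_s$. Both $w+x$ and $w+x'$ have pivot set $I_{s-1}$. So $k\preceq l$ for some $k\in I_{s-1}\setminus I_{s-2}$, and $k\neq l$ because $l\notin I_{s-1}$.

Starting from any element of $I_n\setminus I_{n-1}$ and repeating this step, we obtain a chain of $n$ elements. $\square$

**Lemma 3.3.** *If $h\ge n$, then $K$ has a linear section isomorphic to $\mathcal S^n_+\times\mathbb R^{r-n}_+$.*

*Proof.* Let $k_1\prec\dots\prec k_n$. By (V3) we can choose $A_i\in V_{k_{i+1}k_i}$ with $A_iA_i^T=I$. Put $R_1:=I$ and $R_{i+1}:=A_iR_i$. Then $R_iR_i^T=I$. For $i<j$, (V1) gives

$$R_jR_i^T=A_{j-1}\cdots A_i\in V_{k_jk_i}.$$

For $(X,y)\in\mathcal S^n\times\mathbb R^{r-n}$, define $\phi(X,y)\in\mathcal Z$ as follows. Its $(k_j,k_i)$ block is $X_{ji}R_jR_i^T$, its other diagonal blocks are $y_1I,\dots,y_{r-n}I$, and its remaining blocks are zero. The linear map $\phi$ is injective.

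The part indexed by the chain equals $R(X\otimes I)R^T$ with $R=\operatorname{diag}(R_1,\dots,R_n)$. So $\phi(X,y)\in K$ whenever $X\succeq0$ and $y\ge0$.

Conversely, let $\phi(X,y)\in K$. Clearly $y\ge0$. Take a unit vector $u\in\operatorname{range}R_n^T$. This range is contained in $\operatorname{range}R_i^T$, so $R_i^TR_iu=u$ for all $i$. For $\xi\in\mathbb R^n$, the quadratic form of $R(X\otimes I)R^T$ at the vector with blocks $\xi_iR_iu$ therefore equals $\xi^TX\xi$. Hence $X\succeq0$. $\square$

The vectors $v_i=(1,i,\dots,i^{n-1})^T$ satisfy the hypothesis of Theorem 3.2. This gives the following corollary, which also shows that $h$ does not depend on the realization (5).

**Corollary 3.4.** *The cone $\mathcal S^n_+$ has a representation over a homogeneous cone $K$ if and only if $h\ge n$. In that case it is already isomorphic to a section of $K$.*

We turn to the rank. Suppose that (3) and (4) hold. Call the $d$ pairs $ij$ with $i\le j$ *positions*, and put

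$$G_{ii}:=e_ie_i^T,\qquad G_{ij}:=(e_i+e_j)(e_i+e_j)^T\quad(i<j).$$

These matrices lie in $\mathcal C^n$. For each position $a$, fix $x^a\in K\cap L$ with $\pi(x^a)=G_a$.

Call a set $P$ of positions *closed* if $ij\in P$ implies $ii,jj\in P$, and put $x^P:=\sum_{a\in P}x^a$. For closed $P$, the support of $\pi(x^P)$ is exactly $P$. The next lemma is the argument (i) of Section 1, in a form that we will use again in Section 4.

**Lemma 3.5.** *Let $P$ be closed.*

(i) *We have $|\operatorname{piv}(x^P)|\ge|P|$. In particular, $r\ge d$.*

(ii) *If $x\in K\cap L$ and $\pi(x)$ is supported in $P$, then $|\operatorname{piv}(x^P+x)|\le r-d+|P|$.*

*Proof.* Let $z\in K\cap L$, and suppose that $\pi(z)$ vanishes at position $a$. Then $t\pi(z)-G_a$ has a negative entry for every $t$. By Lemma 2.3, adding $x^a$ to $z$ strictly enlarges the pivot set.

For (i), start from $0$ and add the $x^a$ with $a\in P$, diagonal positions first. For (ii), start from $x^P+x$ and add the $d-|P|$ elements $x^a$ with $a\notin P$, again diagonal positions first. In both cases every addition enlarges the pivot set, which never has more than $r$ elements. $\square$

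Combining these results, we obtain the classification.

**Theorem 3.6.** *For a homogeneous cone $K$ of rank $r$ and height $h$, the following are equivalent.*

(i) *Some cone $C$ satisfying (4) has a representation over $K$.*

(ii) *$r\ge n(n+1)/2$ and $h\ge n$.*

(iii) *$K$ has a linear section isomorphic to $\mathcal S^n_+\times\mathbb R^m_+$.*

(iv) *$\mathcal D^n$ has a representation over $K$.*

*If they hold, then $\dim K\ge n^2$, with equality only if $K\cong\mathcal S^n_+\times\mathbb R^m_+$.*

*Proof.* The vectors $v_i=(1,i,\dots,i^{n-1})^T$ are nonnegative, so (i) implies (ii) by Theorem 3.2 and Lemma 3.5. Since $d-n=m$, Lemma 3.3 shows that (ii) implies (iii). The representation (2) shows that (iii) implies (iv), and (iv) clearly implies (i).

The section in (iii) has dimension $n^2$. If $\dim K=n^2$, this section is all of $K$. $\square$

## 4 Analysis of the smallest representation

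Throughout this section we suppose that $n\ge3$, that (3) and (4) hold, and that $p=n^2$. By Theorem 3.6 we may take $K=\mathcal S^n_+\times\mathbb R^m_+$.

We write $x=(Y,y)$, and likewise $x^a=(Y^a,y^a)$ and $x^P=(Y^P,y^P)$. We regard $x$ as the block diagonal matrix $\operatorname{diag}(Y,y)$. This is a realization (5) with $r=d$ and all $\nu_k=1$. Hence $|\operatorname{piv}(x)|=\operatorname{rank}x$, which is $\operatorname{rank}Y$ plus the number of nonzero coordinates of $y$.

As in the study of polytopes of minimum semidefinite rank [8], minimality forces all ranks. Indeed, for closed $P$ and $x\in K\cap L$, Lemma 3.5 gives

$$\operatorname{rank}x^P=|P|,\tag{7}$$

$$\pi(x)\text{ is supported in }P\ \Longrightarrow\ \operatorname{range}x\subseteq\operatorname{range}x^P.\tag{8}$$

Taking $P$ to be the set of all positions in (7), we see that $L$ meets $\operatorname{int}K$. Consequently $(K\cap L)^*=K+L^\perp$. In other words, a linear functional that is nonnegative on $K\cap L$ agrees on $L$ with

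$$(Y,y)\mapsto\langle B,Y\rangle+\beta^Ty\qquad\text{for some }B\succeq0,\ \beta\ge0.\tag{9}$$

**Lemma 4.1.** *After an automorphism of $K$, we have $x^{ii}=(e_ie_i^T,0)$ for all $i$. Moreover, the coordinates of $y$ can be labeled by the pairs $i<j$ and rescaled so that*
$$y_{ij}=\pi(Y,y)_{ij}\qquad\text{for all }(Y,y)\in L.$$

*Proof.* We first show that $\operatorname{rank}Y^P\ge2$ for $P=\{ii,jj,ij\}$ with $i\neq j$. Let $F$ be the face of $K$ formed by all $x$ with $\operatorname{range}x\subseteq\operatorname{range}x^P$.

If $x\in F\cap L$, then $tx^P-x\in K\cap L$ for large $t$. Both $\pi(x)$ and $t\pi(x^P)-\pi(x)$ are then entrywise nonnegative, so $\pi(x)$ is supported in $P$. Together with (8), this shows that $\pi(F\cap L)$ is the set of all matrices of $C$ supported in $P$. This cone lies in a copy of $\mathcal S^2_+$ and contains infinitely many rays of rank one, so it is not polyhedral. If $\operatorname{rank}Y^P\le1$, then $F$ would be polyhedral, and so would $\pi(F\cap L)$. This proves the claim.

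Let $P_0$ be the set of diagonal positions. Each $x^{ii}$ has rank one by (7). Suppose that $Y^{ii}=0$ for some $i$, so that $y^{ii}$ has exactly one nonzero coordinate. For $j\ne i$ and $P=\{ii,jj,ij\}$, we have $\operatorname{rank}x^P=3$ and $\operatorname{rank}Y^P\ge2$. Hence $y^{jj}$ and $y^{ij}$ vanish outside that same coordinate. For the closed set $P'=P_0\cup\{ij\mid j\ne i\}$, it follows that

$$2n-1=\operatorname{rank}x^{P'}\le n+1 .$$

This is impossible for $n\ge3$.

Thus $x^{ii}=(u_iu_i^T,0)$ for all $i$. The vectors $u_i$ form a basis by (7) with $P=P_0$, and a congruence makes $u_i=e_i$.

For every $P\supseteq P_0$, (7) now says that $y^P$ has exactly $|P|-n$ nonzero coordinates. So each $y^{ij}$ with $i<j$ has one nonzero coordinate, and different pairs have different coordinates. We label the coordinates accordingly.

Finally, write the functional $x\mapsto\pi(x)_{ij}$, $i<j$, in the form (9). It vanishes at every $x^a$ with $a\ne ij$. So $B$ has zero diagonal, which forces $B=0$, and $\beta$ vanishes outside the coordinate $ij$. The functional equals $1$ at $x^{ij}$, so $\beta_{ij}>0$. Rescaling $y_{ij}$ completes the proof. $\square$

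**Lemma 4.2.** *With the normalization of Lemma 4.1, there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\pi(Y,y)=\Sigma Y\Sigma$ on $L$.*

*Proof.* Let $\Omega$ be the open set of vectors in $\mathbb R^n$ that have both a positive and a negative entry. For $v\in\Omega$, write the functional $x\mapsto v^T\pi(x)v$ in the form (9), with data $B_v$ and $\beta_v$.

The hyperplane $v^\perp$ contains linearly independent, entrywise positive vectors $w_1,\dots,w_{n-1}$. Choose $(Y_s,y_s)\in K\cap L$ with image $w_sw_s^T$. By Lemma 4.1, every coordinate of $y_s$ is positive. The functional vanishes at $(Y_s,y_s)$, so

$$\beta_v=0,\qquad B_vY_s=0\quad(s=1,\dots,n-1).$$

Note that $\beta_v=0$ has now been shown for every $v\in\Omega$. If $Y_1$ were zero, we would get $(w_1^Tv')^2=\langle B_{v'},Y_1\rangle=0$ for all $v'\in\Omega$, which is absurd. So $Y_1\ne0$.

Since the $w_s$ are independent, Lemma 2.3 shows that the rank of $\sum_{j\le s}(Y_j,y_j)$ strictly increases with $s$. The support of the second component is already full for $s=1$. Hence $\operatorname{rank}(Y_1+\dots+Y_{n-1})\ge n-1$, and so $\operatorname{rank}B_v\le1$.

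Evaluating the functional at $x^{ii}$ gives $(B_v)_{ii}=v_i^2$. Therefore $B_v=\Sigma vv^T\Sigma$ for a sign matrix $\Sigma$, which may depend on $v$. Thus $\Omega$ is covered by the finitely many algebraic sets

$$\{v\mid v^T(\pi(Y,y)-\Sigma Y\Sigma)v=0\text{ for all }(Y,y)\in L\}.$$

Since $\Omega$ is nonempty and open, one of these sets is $\mathbb R^n$. $\square$

**Theorem 4.3.** *Let $n\ge3$. Suppose that a cone $C$ satisfying (4) has a representation (3) over a homogeneous cone $K$ of dimension $n^2$. Then some linear isomorphism of $K$ onto $\mathcal S^n_+\times\mathbb R^m_+$ carries $L$ to*
$$\{(X,(X_{ij})_{i<j})\mid X\in\mathcal S^n\}$$
*and carries the restriction of $\pi$ to $L$ to the projection onto $X$. In particular, $C=\mathcal D^n$.*

*Proof.* Apply Lemmas 4.1 and 4.2, followed by the automorphism $(Y,y)\mapsto(\Sigma Y\Sigma,y)$. Then $\pi(Y,y)=Y$ and $y_{ij}=Y_{ij}$ on $L$, so $L$ is contained in the displayed subspace. The two are equal because $\pi(L)$ contains $\mathcal C^n$, which spans $\mathcal S^n$. $\square$

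## 5 The number of equations

A larger cone might still be attractive if it needed fewer equations, since these determine the order of the normal equations in a Newton step. In this section we bound $q$ from below in terms of $p$.

As in [5], we count the degree of the boundary of a dual set. To make the count sensitive to $q$, we use the parametrization $x=TT^T$. It turns the equations defining $L$ into $q$ quadratic equations in only $p$ variables.

**Proposition 5.1** (Theorem 3.1 of [13], for quadratic forms). *Let $0\le q<p$. There is a nonzero polynomial $\Delta$ in the coefficients of $q+1$ quadratic forms $Q_0,\dots,Q_q$ in $p$ variables with the following properties. It is homogeneous of degree $2^q\binom p{q+1}$ in $Q_0$. It vanishes whenever the forms have a common nonzero zero at which their gradients are linearly dependent.*

Nie [13] used $\Delta$ to describe the boundary of the cone of polynomials that are nonnegative on a variety. Our equations may be so degenerate that $\Delta$ vanishes identically in $Q_0$, so we need a perturbation argument.

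**Lemma 5.2.** *Let $K$ be a homogeneous cone of dimension $p$. Let $L$ be a subspace of codimension at most $u-1$, where $1\le u\le2p$. Let $\lambda_\theta$ be a linear functional on $\mathcal Z$ that depends affinely on a real parameter vector $\theta$, and put*
$$\Theta:=\{\theta\mid\lambda_\theta\ge0\text{ on }K\cap L\}.$$
*Then some nonzero polynomial of degree at most $(6p/u)^u$ vanishes on the boundary of $\Theta$.*

*Proof.* If $K\cap L=\{0\}$, the boundary is empty. Otherwise, take $w\in K\cap L$ of largest rank. After an automorphism of $K$ we may assume that $w$ is diagonal. Every element of $K\cap L$ has range contained in that of $w$. We may therefore replace $K$ by $K_J$, where $J=\operatorname{piv}(w)$.

The new cone has dimension $p'\le p$ and contains $w$ in its interior. In its span, $L$ is defined by linearly independent functionals $\ell_1,\dots,\ell_{q'}$, with $q'\le u-1$ and $q'<p'$. The function $t\mapsto(6p/t)^t$ is increasing on $(0,2p]$, so

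$$N:=2^{q'}\binom{p'}{q'+1}\le\Bigl(\frac{6p}{q'+1}\Bigr)^{q'+1}\le\Bigl(\frac{6p}u\Bigr)^u .$$

On the corresponding space $\mathcal T\cong\mathbb R^{p'}$, define the quadratic forms

$$Q^\theta(T):=\lambda_\theta(TT^T),\qquad Q_i(T):=\ell_i(TT^T)\quad(i=1,\dots,q').$$

*Construction of the polynomial.* For a positive integer $j$, consider the tuples $E=(E_0,\dots,E_{q'})$ of quadratic forms with the following property:

$$
\left.\begin{array}{l}
\theta\in\Theta,\quad \|\theta\|\le j,\quad \|T\|=1,\\
(Q_i+E_i)(T)=0\quad(i=1,\dots,q')
\end{array}\right\}
\ \Longrightarrow\ (Q^\theta+E_0)(T)>0.\tag{10}
$$

By compactness these tuples form an open set. This set contains $(\|T\|^2/j,0,\dots,0)$. Since $\Delta\ne0$, we can choose $E^j$ in it, within distance $1/j$ of that tuple, such that

$$\Psi_j(\theta):=\Delta\bigl(Q^\theta+E^j_0,\ Q_1+E^j_1,\dots,Q_{q'}+E^j_{q'}\bigr)$$

is nonzero at $\theta=0$. Then $E^j\to0$ and $\deg\Psi_j\le N$. We scale each $\Psi_j$ so that its coefficient vector has norm one, and pass to a convergent subsequence. The limit $\Psi$ is nonzero and has degree at most $N$.

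*Vanishing on the boundary.* Let $\theta^+$ be a boundary point of the closed set $\Theta$, and let $\theta^-\notin\Theta$. Put

$$\mu_j(\theta):=\min\{(Q^\theta+E^j_0)(T)\mid\|T\|=1,\ (Q_i+E_i^j)(T)=0\ (i=1,\dots,q')\}.$$

There is $x\in K\cap L$ with $\lambda_{\theta^-}(x)<0$. By adding a small multiple of $w$, we may assume that $x\succ0$. Write $x=T_0T_0^T$ with $T_0\in\mathcal T$ invertible.

The derivative of $T\mapsto TT^T$ at $T_0$ is $U\mapsto UT_0^T+T_0U^T$. If it vanishes at $U\in\mathcal T$, then $T_0^{-1}U$ is both lower triangular and skew-symmetric, so $U=0$. Since $\dim\mathcal T=\dim\mathcal Z$, the derivative is bijective. Hence $Q_1,\dots,Q_{q'}$ have independent gradients at $T_0$.

By the implicit function theorem, the perturbed equations have solutions $T_j\to T_0$. So for large $j$ the set defining $\mu_j$ is nonempty and $\mu_j(\theta^-)<0$. By (10), we also have $\mu_j(\theta^+)>0$ for large $j$. The function $\mu_j$ is continuous, so it vanishes at some point $\theta_j$ of the segment $[\theta^-,\theta^+]$.

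Let $T$ attain the minimum $\mu_j(\theta_j)=0$. All the perturbed forms vanish at $T$. By homogeneity, $T$ minimizes $Q^{\theta_j}+E_0^j$ subject to the perturbed equations alone, without the norm constraint. The Lagrange multiplier rule shows that the gradients at $T$ are linearly dependent. Thus $\Psi_j(\theta_j)=0$ by Proposition 5.1.

Passing to the limit, we find that $\Psi$ has a zero on $[\theta^-,\theta^+]$. Since $\theta^-$ can be taken arbitrarily close to $\theta^+$, we conclude that $\Psi(\theta^+)=0$. $\square$

**Theorem 5.3.** *Suppose that a cone $C$ satisfying (4) has a representation of dimension $p$ with $q$ equations over a homogeneous cone. Let $\kappa=\lfloor n^2/4\rfloor$. Then*
$$q\ \ge\ \frac{\kappa}{2\log_2(6p/\kappa)}-\frac n2-1 .$$

*Proof.* Put $s:=\lfloor n/2\rfloor$, and partition $X=\pi(x)$ as

$$X=\begin{pmatrix}X'&B\\B^T&X''\end{pmatrix},\qquad X'\in\mathcal S^s .$$

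The block $B$ has $s(n-s)=\kappa$ entries. Let $L'\subseteq L$ be the subspace defined by the further equations

$$X_{11}=\dots=X_{ss},\qquad\sum_{i<j\le s}X_{ij}=0 .$$

Its codimension is at most $u-1$, where $u:=q+s+1$. Since $q\le p$ and $p\ge n^2$, we have $u\le2p$. For $x\in K\cap L'$, we have $X'=X_{11}I$ and $B\ge0$.

For $\theta=(t,Z)\in\mathbb R\times\mathbb R^{s\times(n-s)}$, define

$$\lambda_\theta(x):=tX_{11}-2\langle Z,B\rangle+\operatorname{tr}X''.$$

Let $Z_+$ be the entrywise positive part of $Z$, and let $\|\cdot\|$ be the Frobenius norm. We claim that the set $\Theta$ of Lemma 5.2, formed with $L'$, is

$$\Theta=\{(t,Z)\mid t\ge\|Z_+\|^2\}.\tag{11}$$

Suppose that $t\ge\|Z_+\|^2$ and $x\in K\cap L'$. With $R=\begin{pmatrix}-Z_+\\ I\end{pmatrix}$, we have

$$0\le\operatorname{tr}(R^TXR)=X_{11}\|Z_+\|^2-2\langle Z_+,B\rangle+\operatorname{tr}X''\le\lambda_\theta(x).$$

Conversely, the matrix $(I\ \ Z_+)^T(I\ \ Z_+)$ lies in $\mathcal C^n$. Any preimage of it in $K\cap L$ lies in $L'$, and there $\lambda_\theta$ equals $t-\|Z_+\|^2$. This proves (11).

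By Lemma 5.2, there is a nonzero polynomial $\Psi$ of degree at most $(6p/u)^u$ with $\Psi(\|Z_+\|^2,Z)=0$ for all $Z$. For each subset $S$ of the $\kappa$ entries of $Z$, the polynomial

$$Z\mapsto\Psi\Bigl(\sum_{ij\in S}Z_{ij}^2,\ Z\Bigr)$$

vanishes on an open orthant, and hence vanishes identically. For generic $Z$, these $2^\kappa$ sums are distinct and $\Psi(\cdot,Z)$ is not the zero polynomial. Therefore

$$2^\kappa\le\deg\Psi\le(6p/u)^u .$$

Put $z:=\kappa/u$ and $\Lambda:=\log_2(6p/\kappa)$. The last inequality reads $z\le\Lambda+\log_2z$. Since $p\ge n^2\ge4\kappa$, we have $\Lambda>4$. If $z\ge4$, then $\log_2z\le z/2$, so $z\le2\Lambda$. If $z<4$, the same bound is trivial. Thus $q+s+1=u\ge\kappa/(2\Lambda)$. $\square$

**Corollary 5.4.** *For each $n$, take a representation over a homogeneous cone of some $C$ satisfying (4). Then, as $n\to\infty$:*

(i) *if $p=O(n^2)$, then $q=\Omega(n^2)$, which is the order attained by (2);*

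(ii) *if $p$ is bounded by a polynomial in $n$, then $q=\Omega(n^2/\log n)$;*

(iii) *if $q=O(n)$, then $p=2^{\Omega(n)}$.*

## 6 Concluding remarks

We have shown that the representation (2) has the smallest dimension among all representations of $\mathcal D^n$ over homogeneous cones, and that for $n\ge3$ it is the only one of that dimension. Among representations of polynomial dimension, its number of equations is optimal up to a logarithmic factor. The cost that motivated [12] therefore cannot be removed by a better choice of symmetric or homogeneous cone.

Of the two properties of a symmetric cone, homogeneity is the expensive one. Self-duality alone costs at most one extra dimension and one equation. Indeed, the elements of

$$\{(X,0)\mid X\in\mathcal D^n\}\cup\{(S,\|S\|)\mid S\in(\mathcal D^n)^*\}\subseteq\mathcal S^n\times\mathbb R$$

have pairwise nonnegative inner products. A maximal superset with this property is a self-dual cone (cf. [2]). If it contains $(X,0)$, then $\langle X,S\rangle\ge0$ for all $S\in(\mathcal D^n)^*$. So its section by $\mathcal S^n\times\{0\}$ is $\mathcal D^n$.

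Two issues remain open. The first is the exact number of equations. Theorem 5.3 is informative only for large $n$, and it weakens as $p$ grows. We do not know whether some representation of $\mathcal D^n$ over a homogeneous cone has fewer than $n(n-1)/2$ equations.

The second concerns particular problems. Our results apply to exact representations of the whole cone. They do not exclude savings from the structure of a given constraint $AX=b$, such as symmetry or facial reduction. It would be useful to determine the smallest representation of the feasible set of the DNN relaxation of the quadratic assignment problem.

## References

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM Journal on Applied Algebra and Geometry*, vol. 3, pp. 128–151, 2019.

[2] G. P. Barker and J. Foran, Self-dual cones in Euclidean spaces, *Linear Algebra and its Applications*, vol. 13, pp. 147–155, 1976.

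[3] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Mathematical Programming*, vol. 175, pp. 109–118, 2019.

[4] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas, Lifting for simplicity: concise descriptions of convex sets, *SIAM Review*, vol. 64, 2022. arXiv:2002.09788.

[5] H. Fawzi and M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, *SIAM Journal on Applied Algebra and Geometry*, vol. 2, 2018. arXiv:1705.06996.

[6] J. Gouveia, M. Ito and B. F. Lourenço, Faces of homogeneous cones and applications to homogeneous chordality, arXiv:2501.09581, 2025.

[7] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research*, vol. 38, pp. 248–264, 2013.

[8] J. Gouveia, R. Z. Robinson and R. R. Thomas, Polytopes of minimum positive semidefinite rank, *Discrete & Computational Geometry*, vol. 50, pp. 679–699, 2013.

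[9] P. Graczyk and H. Ishi, Riesz measures and Wishart laws associated to quadratic maps, *Journal of the Mathematical Society of Japan*, vol. 66, 2014. arXiv:1107.0147.

[10] H. Ishi, On symplectic representations of normal $j$-algebras and their application to Xu's realizations of Siegel domains, *Differential Geometry and its Applications*, vol. 24, pp. 588–612, 2006.

[11] B. F. Lourenço, M. Muramatsu and T. Tsuchiya, Facial reduction and partial polyhedrality, *SIAM Journal on Optimization*, vol. 28, pp. 2304–2326, 2018.

[12] Y. Matsukawa and A. Yoshise, A primal barrier function Phase I algorithm for nonsymmetric conic optimization problems, Discussion Paper, Department of Social Systems and Management, University of Tsukuba, 2011.

[13] J. Nie, Discriminants and nonnegative polynomials, *Journal of Symbolic Computation*, vol. 47, 2012. arXiv:1002.2230.

[14] M. Nishijima, On the longest chain of faces of the completely positive and copositive cones, *Linear Algebra and its Applications*, vol. 698, 2024.

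[15] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM Journal on Optimization*, vol. 30, 2020. arXiv:1902.06401.

[16] L. Tunçel and L. Vandenberghe, Linear optimization over homogeneous matrix cones, *Acta Numerica*, vol. 32, pp. 675–747, 2023.

[17] A. Yoshise and Y. Matsukawa, On optimization over the doubly nonnegative cone, *Proceedings of 2010 IEEE Multi-conference on Systems and Control*, pp. 13–19, 2010.
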